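\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\KL}{\mathrm{KL}}

\title{A Short Proof of the Regret Bound for Double Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Double Thompson Sampling (DTS), which learns a finite Markov decision
process by sampling both a transition matrix and a policy. Shi et al.\ (2022)
state that its regret over $T$ steps is $\tO(D\sqrt{SAT})$, where $S$ and $A$
count the states and actions and $D$ bounds the expected transition times of
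the policies used. We give a short proof that the expected regret is at most
$29D\sqrt{SAT}\log^{3/2}(2SAT)$, for every prior and every $T$. The main step
is to add a small multiple of the squared bias vector to the bias vector before
telescoping. The proof needs no confidence sets, no martingale concentration
and no bound on a sum of variances.
\end{abstract}

\section{Introduction}

In online reinforcement learning an agent collects rewards in a Markov decision
process (MDP) whose transition probabilities it does not know. Its regret
measures how well it balances exploration and exploitation. The main theorem of
\citet[abstract and Theorem~B.5]{shi} is that their algorithm DTS has regret
$\tO(D\sqrt{SAT})$, where $\tO$ hides logarithmic factors. This paper gives a
simple proof of that theorem.

One approach to exploration is optimism. With $D$ the diameter of the MDP,
UCRL2 has regret $\tO(DS\sqrt{AT})$ \citep{jaksch}. Sharper bounds use the
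variance of the value or bias vector \citep{azar,talebi}. In particular,
\citet{fruit} obtain $\tO(S\sqrt{DAT}+D^2S^2A)$ for UCRL2B from empirical
Bernstein confidence sets, Freedman's inequality and bounds on three sums of
variances. \citet{zamir} reach the minimax rate, with a small lower-order term,
using Bernstein bonuses and span clipping.

Another approach is Thompson sampling \citep{thompson,osband}. DTS takes its
epochs from the algorithm TSDE of \citet{ouyang}, whose analysis gives
$\tO(DS\sqrt{AT})$. That is a factor $\sqrt S$ too large. The argument of Shi
et al.\ does not remove this factor: their estimate of the second part of the
regret ends at $D\sqrt{28S\log(2AT)}\,(SA+2\sqrt{SAT})$. We know of no earlier
complete proof for DTS. Variance-based analyses of posterior sampling exist for
shortest path problems \citep{jafarnia} and for finite-horizon problems, where
\citet{goo} prove the minimax leading rate for arbitrary priors. Their proof
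also uses Bernstein confidence sets and three sums of variances, and it ends
with a self-bounding inequality.

Our proof rests on three observations.
\begin{enumerate}
\item The constant $D$ of Shi et al.\ bounds all the transition times of a
single Markov chain. Hence $S\le D+1$, and a term $S\sqrt{DAT}$ is affordable
(Lemma~\ref{lem:kac}).
\item Whenever DTS draws a policy that is suboptimal by $g$, the weight of the
suboptimal policies is multiplied by at most $e^{-g}$. So these losses add up
to about $\log T$ per epoch (Lemma~\ref{lem:update}).
\item Telescoping $b+\lambda b^2$ in place of the bias vector $b$ makes each
step pay only for the \emph{squared} Hellinger error of the sampled model
(Lemma~\ref{lem:step}). This one deterministic inequality replaces the whole
variance analysis.
\end{enumerate}
The third observation merges two known devices. One is the comparison of means
through the Hellinger distance and a second moment
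(\citealp[Lemma~1]{wks}; \citealp{wzls}), used here with a free parameter as in
\citet{foster}. The other is the telescoping of a quadratic in the value
function, which the variance analyses use to bound their sums
(\citealp{fruit,goo}; \citealp[Lemma~A.2]{scm}). Theorem~\ref{thm:two} and
Lemma~\ref{lem:epochs}, on the epochs, are due to \citet{ouyang}. We include
their proofs and use no lemma of Shi et al.

\section{Preliminaries}

\subsection{Notations}

The finite stochastic game of Shi et al.\ has one decision maker, so it is an
MDP $(\mathcal S,\mathcal A,r,\theta_*)$. It has $S\ge2$ states, $A$ actions
and known rewards, normalized so that $r(s,a)\in[0,1]$. The transition
probability $\theta_*(\cdot|s,a)$ is drawn once from a known, arbitrary prior
and is hidden from the agent. The initial state $s_1$ is fixed. We write
$r_t=r(s_t,a_t)$, and $N_t(s,a)$ for the number of visits to $(s,a)$ before
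time $t$. Put
\[
L=\log(2SAT)\ge1+\log T .
\]
For distributions $p,q$ and a function $f$ on $\mathcal S$, let
$pf=\sum_sp(s)f(s)$ and
\[
d(p,q)=\sum_s\bigl(\sqrt{p(s)}-\sqrt{q(s)}\bigr)^2 .
\]
This is the squared Hellinger distance. Its square root is a metric, and
$d(p,q)\le\min\{2,\KL(q\|p)\}$.

Let $J_\pi(\theta)$ be the long-run average reward of a stationary, possibly
randomized, policy $\pi$ in the model $\theta$, and let
$J(\theta)=\max_\pi J_\pi(\theta)$. We use three textbook facts.
\begin{enumerate}
\item[(F1)] If some policy makes the chain irreducible, then $J(\theta)$ does
not depend on the initial state, and there is a bias vector $b$ with
$\max_sb(s)=0$ such that
\begin{equation}\label{eq:bellman}
\Delta(s,a):=J(\theta)+b(s)-r(s,a)-\theta(\cdot|s,a)\,b\ \ge\ 0
\qquad\text{for all }s,a .
\end{equation}
This follows from the optimality equation \citep[Chapters~8 and~9]{puterman}.
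\item[(F2)] In a finite irreducible chain, the stationary probability of a
state is the reciprocal of its expected return time \citep{kac}.
\item[(F3)] The empirical law of $n$ independent draws from $p$ takes at most
$(n+1)^{S-1}$ values, and it equals $q$ with probability at most
$e^{-n\KL(q\|p)}$ \citep[Section~11.1]{cover}.
\end{enumerate}

\subsection{Problem Setting}

The regret is
\[
\Reg_T=TJ(\theta_*)-\sum_{t=1}^Tr_t .
\]
Expectations are over $\theta_*$, the transitions and the agent's draws. Shi et
al.\ write the comparator as $TJ_{\hat\pi}(\hat\theta)$, for a terminal policy
$\hat\pi$ and a model $\hat\theta$ distributed as the terminal posterior. Since
$\E J_{\hat\pi}(\hat\theta)\le\E J(\hat\theta)=\E J(\theta_*)$, a bound on
$\E\Reg_T$ covers that form. They also multiply $J$ by a constant
$\gamma\in(0,1)$, which only lowers the comparator and does not affect the
algorithm. Their theorem carries no probabilistic qualifier. We read it in
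expectation, as for TSDE, and Appendix~\ref{app:scope} explains why.

DTS runs in epochs. In epoch $k$ it holds a model $\theta_k$ with an optimal
policy $\pi_k^*$, and at time $t$ it plays a policy $\pi_t$. Let
$T^\pi_{s\to s'}(\theta)$ be the expected time to reach $s'$ from $s$ under
$\pi$ in the model $\theta$.

\begin{assumption}[Expected transition time]\label{ass}
Almost surely, $T^\pi_{s\to s'}(\theta_k)\le D$ for every epoch $k$, every time
$t$ in it, each $\pi\in\{\pi_k^*,\pi_t\}$ and all $s\ne s'$.
\end{assumption}

This is contained in Assumption~2.2 of Shi et al., which specifies their $D$.
They call $D$ the diameter, but it can exceed the diameter of \citet{jaksch},
where the policy may depend on the target $s'$. We do not need their
Assumptions~2.1 and~2.3. Their Assumption~2.4, that $J$ is bounded, holds by
the normalization of $r$.

\section{Method}

Algorithm~\ref{alg} restates DTS. The original pseudocode is informal, so we
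make the order of the draws explicit: a model is drawn at the start of each
epoch, and a policy is drawn at each step.

\begin{algorithm}[h]
\caption{Double Thompson Sampling \citep{shi}}\label{alg}
\begin{algorithmic}
\STATE $t\leftarrow1$, $T_0\leftarrow1$
\FOR{$k=1,2,\dots$}
\STATE $t_k\leftarrow t$; draw $\theta_k$ from the posterior and compute $\pi_k^*$
\STATE Let $\mu_t$ be any distribution on policies (a prior, or the one carried over)
\WHILE{$t\le t_k+T_{k-1}$ and $N_t(s,a)\le2N_{t_k}(s,a)$ for all $(s,a)$}
\STATE Draw $\pi_t\sim\mu_t$, play $a_t\sim\pi_t(\cdot|s_t)$ and observe $s_{t+1}$
\STATE Update the posterior, obtain $\mu_{t+1}$ from $\mu_t$ by \eqref{eq:update}, and set $t\leftarrow t+1$
\ENDWHILE
\STATE $T_k\leftarrow t-t_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $K$ be the number of epochs begun by time $T$. We cut the last one at time
$T$, so that $\sum_{k\le K}T_k=T$ and $1\le T_k\le T_{k-1}+1$. A counting
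argument (Lemma~\ref{lem:epochs}) gives
\[
K\le\bar K:=2\sqrt{SATL}.
\]
In an expression indexed by $t$, the letter $k$ denotes the epoch containing
$t$. We write $J_k=J(\theta_k)$, $b_k$ for the bias vector of $\theta_k$, and
$\Delta_t$ for $\Delta(s_t,a_t)$ computed in $\theta_k$.

\subsection{Update Rule}

The posterior on models follows Bayes' rule. Let $\mathcal F_k$ consist of all
that the agent has seen or drawn before $\theta_k$. It determines $T_{k-1}$ and
the event $\{k\le K\}$. By construction we have the posterior sampling property
\citep{osband}:
\begin{equation}\label{eq:ps}
\text{given $\mathcal F_k$, the models $\theta_k$ and $\theta_*$ have the same law.}
\end{equation}

The distribution on policies moves toward the point mass at $\pi_k^*$:
\begin{equation}\label{eq:update}
\mu\leftarrow W_t\,\mu+(1-W_t)\,\delta_{\pi_k^*},
\qquad
W_t=\bigl(J_{\pi_t}(\theta_k)/J_k\bigr)^{n_t},
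\end{equation}
with $W_t=1$ if $J_k=0$. The exponent $n_t$ is a count of observed transitions,
and we use only that $n_t\ge1$. Shi et al.\ repeat this step until a
Kullback--Leibler test is passed. We use only that it is made at least once, so
the test and its tolerance play no role.

\section{Main Results}

\subsection{Convergence of the Update Rule}

We first draw the consequences of Assumption~\ref{ass}. Let
$g_t=J_k-J_{\pi_t}(\theta_k)\in[0,1]$ be the suboptimality of $\pi_t$ in the
sampled model.

\begin{lemma}\label{lem:kac}
We have $S\le D+1$ and $\E\Delta_t\le(D+1)\,\E g_t$, and $b_k$ takes values in
$[-D,0]$.
\end{lemma}

\begin{proof}
Work in the model $\theta_k$ with $\pi\in\{\pi_k^*,\pi_t\}$. The chain is
irreducible and its expected return times are at most $D+1$. By (F2), its
stationary law satisfies $\rho(s)\ge1/(D+1)$ for every $s$. Summing over $s$
gives $S\le D+1$.

Put $\Delta(s,\pi)=\sum_a\pi(a|s)\Delta(s,a)$. When \eqref{eq:bellman} is
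averaged with weights $\rho(s)\pi(a|s)$, the bias terms cancel, leaving
$\sum_s\rho(s)\Delta(s,\pi)=J_k-J_\pi(\theta_k)$. All terms are nonnegative, so
\[
\Delta(s,\pi)\le(D+1)\bigl(J_k-J_\pi(\theta_k)\bigr)\qquad\text{for every }s .
\]
Taking $\pi=\pi_t$ and $s=s_t$ gives the second claim. Taking $\pi=\pi_k^*$
shows that $\Delta$ vanishes along the trajectories of $\pi_k^*$. Sum
\eqref{eq:bellman} along such a trajectory from $s$ until it hits $s'$, and
take expectations. Then $b_k(s)-b_k(s')$ is the expected sum of $r-J_k\le1$ on
the way, which is at most $D$.
\end{proof}

\begin{lemma}\label{lem:update}
The sum of $g_t$ over any one epoch has expectation at most $L+1$, and
$\E\sum_{t\le T}g_t\le\bar KL+1$.
\end{lemma}

\begin{proof}
Let $m_t=\mu_t\{\pi\ne\pi_k^*\}$. Since $n_t\ge1$ and $J_k\le1$, we have
$W_t\le1-g_t\le e^{-g_t}$. Hence $m_{t+1}\le e^{-g_t}m_t$ within an epoch. The
steps of an epoch with $m_t\ge1/T$, if any, therefore form an initial segment
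$t_k,\dots,u$, and
\[
1/T\le m_u\le\exp\bigl(-(g_{t_k}+\dots+g_{u-1})\bigr).
\]
So $g_t$ sums to at most $\log T+1\le L$ over this segment. At any other step,
$\pi_t\ne\pi_k^*$ has conditional probability below $1/T$. All such steps
together contribute at most $1$ in expectation.
\end{proof}

\subsection{Regret Bound Analysis}

We split the regret into the cost of sampling policies, the difference between
the true and sampled optimal rewards, and the cost of acting on a wrong model.
That is, $\Reg_T=R^1+R^2+R^3$ with
\[
R^1=\sum_{t\le T}\Delta_t,\qquad
R^2=\sum_{k\le K}T_k\bigl(J(\theta_*)-J_k\bigr),\qquad
R^3=\sum_{t\le T}(J_k-r_t-\Delta_t).
\]
The third part needs two lemmas. The first exchanges a sampled transition law
$q$ for the true law $p$.

\begin{lemma}\label{lem:step}
Let $b:\mathcal S\to[-D,0]$, $0<\eta\le1$ and $\phi=b+\frac{\eta}{2D}b^2$. Then
$\phi$ takes values in $[-D,0]$. For every state $s$ and all distributions
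$p,q$ with $qb-b(s)\le1$,
\[
qb-b(s)\ \le\ p\phi-\phi(s)+\eta+\frac{3D}{\eta}\,d(p,q).
\]
\end{lemma}

\begin{proof}
Let $\lambda=\eta/(2D)$. The first claim holds because $\phi=b(1+\lambda b)$
and $\frac12\le1+\lambda b\le1$. Put $f=b-b(s)$ and
$w=1+2\lambda b(s)\in[1-\eta,1]$, so that
\[
\phi-\phi(s)=wf+\lambda f^2 .
\]
With $v=\sqrt q-\sqrt p$, at each state $x$ we have
\[
\bigl(q(x)-p(x)\bigr)f(x)=2\sqrt{p(x)}\,f(x)v(x)+f(x)v(x)^2
\le\lambda p(x)f(x)^2+\Bigl(\frac1\lambda+D\Bigr)v(x)^2 .
\]
The right side is nonnegative, so the inequality survives multiplying only the
left side by $w\in[0,1]$. Sum over $x$ and use $1/\lambda+D\le3D/\eta$:
\[
w\,qf\le p(wf+\lambda f^2)+\frac{3D}{\eta}d(p,q)
=p\phi-\phi(s)+\frac{3D}{\eta}d(p,q).
\]
Finally add $(1-w)\,qf\le\eta$, which holds because $qf\le1$.
\end{proof}

The second lemma adds up the model errors. Let $p_t=\theta_*(\cdot|s_t,a_t)$
and $q_t=\theta_k(\cdot|s_t,a_t)$.

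\begin{lemma}\label{lem:hell}
$\E\sum_{t\le T}d(p_t,q_t)\le12S^2AL^2$.
\end{lemma}

\begin{proof}
Let $\bar\theta_k$ be the empirical transition probability at time $t_k$, and
set
\[
Z_k(\theta)=\max_{s,a}N_{t_k}(s,a)\,
d\bigl(\bar\theta_k(\cdot|s,a),\theta(\cdot|s,a)\bigr),
\qquad
Z=\max_{k\le K}\max\{Z_k(\theta_*),Z_k(\theta_k)\},
\]
where unvisited pairs contribute $0$. Given $\theta_*$, we may draw the
successors of each pair $(s,a)$ in advance, independently with law
$p=\theta_*(\cdot|s,a)$. By (F3) and $d\le\KL$, the empirical law $\bar p_n$ of
the first $n<T$ of them satisfies $\E e^{n\,d(\bar p_n,p)}\le T^{S-1}$. Summing
over all pairs and over $0\le n<T$ gives
\[
\E\bigl[\mathbf 1\{k\le K\}\,e^{Z_k(\theta_*)}\bigr]\le SAT^S .
\]
The function $Z_k$ is determined by $\mathcal F_k$, so by \eqref{eq:ps} the
same bound holds for $Z_k(\theta_k)$. Summing over $k\le T$ gives
$\E e^Z\le2SAT^{S+1}$. By Jensen's inequality $\E Z\le L+S(L-1)$, and so
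$8\E Z+4\le12SL$.

Now fix $t$ and let $n=N_{t_k}(s_t,a_t)$. The triangle inequality for $\sqrt d$
gives $n\,d(p_t,q_t)\le4Z$. Together with $d\le2$ and $N_t(s_t,a_t)\le2n$, this
yields
\[
d(p_t,q_t)\le\frac{4Z+2}{n+1}\le\frac{8Z+4}{N_t(s_t,a_t)+1}.
\]
On every trajectory, $\sum_{t\le T}1/(N_t(s_t,a_t)+1)\le SA(1+\log T)\le SAL$.
The claim follows.
\end{proof}

We now bound the three parts in turn.

\begin{theorem}\label{thm:one}
$\E R^1\le(D+1)(\bar KL+1)$.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:kac} and~\ref{lem:update}.
\end{proof}

\begin{theorem}[\citealp{ouyang}]\label{thm:two}
$\E R^2\le\bar K$.
\end{theorem}

\begin{proof}
By \eqref{eq:ps}, $\E\sum_{k\le K}(T_{k-1}+1)(J_k-J(\theta_*))=0$. Adding this
to $\E R^2$ gives
\[
\E R^2=\E\sum_{k\le K}(T_{k-1}+1-T_k)\bigl(J_k-J(\theta_*)\bigr).
\]
The first factors are nonnegative and sum to $K+T_0-T_K\le\bar K$. The second
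factors are at most $1$.
\end{proof}

\begin{theorem}\label{thm:three}
$\E R^3\le D\bar K+12SL\sqrt{DAT}$.
\end{theorem}

\begin{proof}
Let $\eta=6SL\sqrt{DA/T}$, so that the claim is $\E R^3\le D\bar K+2\eta T$. By
\eqref{eq:bellman},
\[
q_tb_k-b_k(s_t)=J_k-r_t-\Delta_t\le1 .
\]
In particular $R^3\le T$, so we may assume $\eta\le1$. Apply
Lemma~\ref{lem:step} at each step, with $\phi_k=b_k+\frac{\eta}{2D}b_k^2$.
Given $\theta_*$ and everything up to the action $a_t$, the state $s_{t+1}$ has
law $p_t$. Hence
\[
\E R^3\le\E\sum_{t\le T}\bigl(\phi_k(s_{t+1})-\phi_k(s_t)\bigr)
+\eta T+\frac{3D}{\eta}\,\E\sum_{t\le T}d(p_t,q_t).
\]
The first sum telescopes to at most $D$ in each epoch. By
Lemma~\ref{lem:hell}, the last term is at most $36DS^2AL^2/\eta=\eta T$.
\end{proof}

\begin{theorem}[Total regret]\label{thm:main}
Under Assumption~\ref{ass}, for every prior and every $T\ge1$, DTS satisfies
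\[
\E\Reg_T\le29\,D\sqrt{SAT}\,\log^{3/2}(2SAT).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:kac} and $S\ge2$ give $S\le D+1\le2D$. Adding the three bounds,
\begin{align*}
\E\Reg_T&\le(D+1)(\bar KL+\bar K+1)+12SL\sqrt{DAT}\\
&\le6D\bar KL+12\sqrt2\,DL\sqrt{SAT}
\ \le\ (12+12\sqrt2)\,D\sqrt{SAT}\,L^{3/2}.\qedhere
\end{align*}
\end{proof}

\section{Conclusion}

We have proved the bound $\tO(D\sqrt{SAT})$ on the expected regret of DTS under
the transition-time assumption of Shi et al., for all priors and all horizons.
Beyond the known bookkeeping for epochs, the proof consists of Kac's formula,
the decay of one weight, a count of empirical laws and one deterministic
inequality.

The step $S\le D+1$ uses their definition of $D$. It fails for the usual
diameter, and we claim no bound in terms of that quantity.
Lemma~\ref{lem:step} needs only a bound on the span of the bias vector, so it
may also shorten the analysis of other algorithms.

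\appendix

\section{The Number of Epochs}

\begin{lemma}[\citealp{ouyang}]\label{lem:epochs}
$K\le2\sqrt{SATL}$.
\end{lemma}

\begin{proof}
Call an epoch $k<K$ \emph{doubling} if $N_{t_{k+1}}(s,a)>2N_{t_k}(s,a)$ for
some pair. For that pair, $N(s,a)+1$ at least doubles and stays at most $T$. So
there are at most $SA\log_2T$ doubling epochs. Cutting after each of them
divides the $K$ epochs into $M\le1+SA\log_2T\le2SAL$ runs.

Every epoch of a run except the last has $T_k=T_{k-1}+1$. A run of $j$ epochs
therefore lasts at least $(2+\dots+j)+1\ge j^2/2$ steps. If the runs have
$j_1,\dots,j_M$ epochs, the Cauchy--Schwarz inequality gives
$K^2\le M\sum_ij_i^2\le2MT\le4SATL$.
\end{proof}

\section{Other Forms of the Regret Bound}\label{app:scope}

These remarks concern the statement of the theorem. Its proof does not use
them.

\paragraph{The average over $\theta_*$ is needed.}
Take states $\{0,1\}$ with $s_1=0$ and $r(s,a)=s$. From either state, action
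$1$ leads to state $1$ with probability $1/2$, and action $2$ does so with an
unknown probability $x\in\{1/4,3/4\}$. Assumption~\ref{ass} holds with $D=4$.
Give $x=3/4$ prior mass $1/(2T)$, and start from the policy that always plays
action $1$. Until $x=3/4$ is sampled, DTS plays only action $1$ and the
posterior does not move. With probability at least $1/2$ this lasts for all $T$
steps. Given $x=3/4$, the expected regret is therefore at least $T/8$.

So no sublinear bound that is independent of the prior holds for each fixed
$\theta_*$. In this example the regret is linear with probability of order
$1/T$. This also rules out a sublinear bound on $\Reg_T$ that holds with
probability $1-\delta$ and depends polylogarithmically on $1/\delta$.

\paragraph{The policy term.}
Shi et al.\ also state the bound $\tO(\sqrt T/S^2)$ for one of their three
parts (their Theorem~4.7). That part is the shortfall
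$\sum_t(J_{\hat\pi}-J_{\pi_t})$ against the terminal policy, with the model
held fixed. It is at most $\sum_tg_t$, so Lemma~\ref{lem:update} bounds its
expectation within an epoch by $L+1$. For $T\ge S^4$ this implies the stated
bound, and it replaces the growth $\sqrt T$ by $\log T$.

Some condition relating $T$ and $S$ is necessary for that bound. Take known
uniform transitions with $r(s,1)=0$ and $r(s,2)=1$. Start from the policy that
always plays action $1$, and carry $\mu$ over between epochs. Then $W_1=0$, and
the shortfall equals $1$ for every $T\ge2$, however large $S$ is.
Theorem~\ref{thm:main} needs no such condition.

\end{document}
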